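\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Comparison of invariant statistical models:\\ a Loewner theorem for principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

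\begin{document}
\maketitle

\begin{abstract}
We ask when a Gaussian sample can be converted exactly into a Gaussian sample with the same unknown eigenvectors but different eigenvalues. A transformation $f$ of the eigenvalues can be realized for all finite spectra if and only if it is operator monotone. In that case, $m+2p$ observations from $\NN(0,\Sigma)$ on $\R^p$ yield $m$ independent observations from $\NN(0,f(\Sigma))$, without any knowledge of $\Sigma$. In infinite dimensions, $f$ must in addition be rational, and the optimal asymptotic number of inputs per output equals its degree. In matrix denoising, only affine transformations can be realized.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
This paper studies how the information that a Gaussian sample carries about the eigenvectors of its covariance depends on the eigenvalues. For $\lambda\in(0,\infty)^p$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, consider the following model for principal component analysis (PCA):
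\begin{equation}\label{eq_model}
\EE_{n,\lambda}=\big(\NN(0,U\Lambda U^T)^{\otimes n}\big)_{U\in SO(p)}.
\end{equation}
Wahl \cite{W20,W21} proved nonasymptotic lower bounds for estimating eigenspaces in this model. For the Hilbert-Schmidt loss, the spectrum enters these bounds only through the Fisher informations
\begin{equation}\label{eq_fisher}
\frac{n(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j},\qquad i<j,
\end{equation}
of the rotations in the coordinate planes. They decrease as the ratios $\lambda_i/\lambda_j$ move towards one. Since the models \eqref{eq_model} all have the same parameter space, one can ask whether more is true. \emph{Is a model with a flatter spectrum a randomization of a model with a steeper one?} For instance, can a sample from $\NN(0,\Sigma)$ be turned into a sample from $\NN(0,\Sigma^{1/2})$ when the eigenvectors are unknown? Such a conversion transfers lower bounds between spectra for all loss functions and priors at once.

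The question belongs to the comparison of experiments (Blackwell \cite{Bl}, Torgersen \cite{To}). The closest classical result is due to Hansen and Torgersen \cite{HT}. They showed that linear normal models with known variance are ordered exactly as their information matrices are, and that an unknown variance costs an explicit number of extra observations. Mu, Pomatto, Strack and Tamuz \cite{MPST} studied exact comparison of large samples for models with two parameter values. For Gaussian covariance models, approximate conversions appear in the sample amplification problem of Axelrod et al.~\cite{AGHSV} and in the reductions between spiked models of Bresler and Harbuzova \cite{BH}. Our problem is also a matrix analogue, with a fixed sample size, of the Bernoulli factory of Keane and O'Brien \cite{KO}. We are not aware of earlier work on the exact comparison of the models \eqref{eq_model}.

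We show that the Fisher informations \eqref{eq_fisher} do not decide the question, and that the answer is given by Loewner's operator monotone functions. The positive part rests on a class of Laplace transforms on the cone of positive definite matrices. The converse uses large deviations of the output and analytic continuation to complex rotations.

\subsection{Main comparison theorems}
For two models with the same parameter space, we write $(\PP_U)\succeq(\QQ_U)$ if there is a Markov kernel $K$, not depending on $U$, such that $K\PP_U=\QQ_U$ for all $U$. Here $K\PP_U=\int K(x,\cdot)\,\PP_U(dx)$. In a comparison of two models \eqref{eq_model}, the kernel may depend on both spectra. We set
\[
N_{\lambda,\mu}(m)=\inf\{n\geq 1:\EE_{n,\lambda}\succeq\EE_{m,\mu}\},\qquad \inf\emptyset=\infty.
\]
A real function $f$ on an interval is operator monotone if $A\leq B$ implies $f(A)\leq f(B)$ for Hermitian matrices of any size with spectra in that interval. Let $\FF$ be the class of operator monotone functions $f:(0,\infty)\to(0,\infty)$. It contains $\log(1+x)$, $x/(1+tx)$ for $t\geq0$, and $x^\gamma$ for $0\leq\gamma\leq1$. We write $f(\lambda)=(f(\lambda_j))_j$.

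\begin{thm}\label{thm_loewner}
Let $J\subseteq(0,\infty)$ be a nonempty open interval and let $f:J\to(0,\infty)$ be any function. The following are equivalent.
\begin{itemize}
\item[(i)] For every $p$ and $\lambda\in J^p$, there is an $n$ such that $\EE_{n,\lambda}\succeq\EE_{1,f(\lambda)}$.
\item[(ii)] For every $m$, $p$ and $\lambda\in J^p$, we have $\EE_{m+2p,\lambda}\succeq\EE_{m,f(\lambda)}$.
\item[(iii)] The function $f$ is the restriction to $J$ of a member of $\FF$.
\end{itemize}
\end{thm}

The additive cost $2p$ involves neither the sample size nor the spectral gaps. It gives no information in infinite dimensions, and there the answer changes. For a summable sequence $\lambda_1,\lambda_2,\ldots>0$, define $\EE_{n,\lambda}$ by \eqref{eq_model} on the Hilbert space $\ell^2$, with $U$ ranging over all orthogonal operators. For $f\in\FF$, let $\deg f$ be its degree as a rational function, with $\deg f=\infty$ if $f$ is not rational.

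\begin{thm}\label{thm_hilbert}
Let $f\in\FF$, and let $\lambda$ be an infinite positive sequence such that $\lambda$ and $f(\lambda)$ are summable. Then
\[
N_{\lambda,f(\lambda)}(m)\geq m\deg f\quad\forall m\geq1,
\qquad
\lim_{m\to\infty}\frac{N_{\lambda,f(\lambda)}(m)}{m}=\deg f.
\]
In particular, $N_{\lambda,f(\lambda)}(1)$ is finite if and only if $f$ is rational.
\end{thm}

Thus the conversion rate, when finite, is an integer that does not depend on $\lambda$. For $f(x)=x+\epsilon x/(1+x)$ it equals two for every $\epsilon>0$, although it is at most one in every finite-dimensional truncation of the model.

\subsection{Examples and discussion}
An estimator can be composed with a Markov kernel. Hence, for $f\in\FF$, every lower bound on the Bayes or minimax risk of randomized procedures in $\EE_{m,f(\lambda)}$ also holds in $\EE_{m+2p,\lambda}$. This applies to any loss function and to any subset of $SO(p)$, for instance one defined by sparsity constraints. For powers, which relate polynomially (or exponentially) decaying spectra with different exponents, we can say more.

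\begin{corollary}\label{cor_powers}
For $0<\gamma<1$, $p\geq2$ and $m\geq1$, we have
\[
\max\big(\gamma m,\lfloor p/2\rfloor\big)\leq\sup_{\lambda\in(0,\infty)^p}N_{\lambda,\lambda^\gamma}(m)\leq\lceil\gamma m\rceil+2p.
\]
\end{corollary}

For example, $n>2p$ observations from $\NN(0,\Sigma)$ produce $2n-4p$ independent observations from $\NN(0,\Sigma^{1/2})$, and the factor in front of $n$ is optimal. The Fisher informations \eqref{eq_fisher} would allow $4n$.

An additive cost of order $p$ is needed for every nonaffine transformation.

\begin{corollary}\label{cor_affine}
If $f:J\to(0,\infty)$ is not affine, then there is a constant $c>0$ such that $\sup_{\lambda\in J^p}N_{\lambda,f(\lambda)}(1)\geq cp$ for all $p$. Moreover, $\EE_{n,\lambda}\succeq\EE_{n,f(\lambda)}$ holds for all $n$, $p$ and $\lambda\in J^p$ if and only if $f(x)=ax+b$ with $a,b\geq0$.
\end{corollary}

The Fisher order and the order $\succeq$ already differ in dimension three.

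\begin{corollary}\label{cor_example}
Let $\lambda=(4,2,1)$ and $\mu=(4,2+\delta,2)$ with $\delta>0$ small enough. At equal sample sizes, each Fisher information \eqref{eq_fisher} is strictly smaller for $\mu$ than for $\lambda$. Nevertheless, $N_{\lambda,\mu}(1)=\infty$.
\end{corollary}

By the randomization criterion \cite[Chapter 6]{To}, for each $n$ there is then a decision problem in which one observation with spectrum $\mu$ has strictly smaller Bayes risk than $n$ observations with spectrum $\lambda$. The three corollaries are proved in Appendix \ref{sec_appendix}. The second model of \cite{W20}, matrix denoising, is treated in Section \ref{sec_denoising}.

Some questions remain open. For a single pair of finite spectra, the next section gives a sufficient condition and a necessary one, but not a criterion. We do not know the best constant in front of $p$ in Theorem \ref{thm_loewner}. We also make no claim about the computational cost of our kernels.

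\subsection{Main sufficient and necessary conditions}
Theorem \ref{thm_loewner} follows from two stronger statements. The first provides a kernel that does not use the spectrum. For $f\in\FF$, put
\[
\rho(f)=\sup_{\im z>0}\frac{\arg f(z)}{\arg z},
\]
where $f$ is continued analytically as in Section \ref{sec_monotone}. We always have $0\leq\rho(f)\leq1$, and $\rho(x^\gamma)=\gamma$.

\begin{thm}\label{thm_kernel}
Let $f\in\FF$ and $n\geq\rho(f)m+2p$. Then there is a Markov kernel $K$ such that
\[
K\,\NN(0,\Sigma)^{\otimes n}=\NN(0,f(\Sigma))^{\otimes m}
\]
for every positive definite $\Sigma\in\R^{p\times p}$.
\end{thm}

The second applies to kernels that are designed for one pair of spectra.

\begin{thm}\label{thm_necessary}
Let $\lambda,\mu\in(0,\infty)^p$, with $\lambda_1,\dots,\lambda_p$ distinct. If $N_{\lambda,\mu}(1)<\infty$, then the two matrices $L^-$ and $L^+$ defined by
\[
L^\pm_{ij}=\frac{\mu_i\pm\mu_j}{\lambda_i\pm\lambda_j}\quad(i\neq j),\qquad L^\pm_{ii}=\frac{\mu_i}{\lambda_i},
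\]
are positive semidefinite.
\end{thm}

Apart from its diagonal, $L^-$ is a Loewner matrix. The matrix $L^+$ is a Pick matrix for the right half-plane, also called a Kwong or anti-Loewner matrix (see \cite{Kw,Au}).

\begin{proof}[Proof of Theorem \ref{thm_loewner}]
Theorem \ref{thm_kernel} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). By Theorem \ref{thm_necessary}, the matrices $L^\pm$ with $\mu=f(\lambda)$ are positive semidefinite for every finite set of points in $J$.

By the Nevanlinna-Pick theorem (Section \ref{sec_monotone}), $f$ has a holomorphic extension $F$ to the right half-plane with $\re F\geq0$. This extension is real on $(0,\infty)$ by the identity theorem, and positive there by the minimum principle. In particular, $f$ is smooth.

Fix distinct $x_1,\dots,x_l\in J$ and $v\in\R^l$. Replace each $x_i$ by $k$ distinct nearby points, and evaluate the quadratic form of $L^-$ at the vector that equals $v_i/k$ on the $i$th cluster. Shrinking the clusters gives
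\[
\sum_{i,j=1}^lv_iv_jf[x_i,x_j]+\frac1k\sum_{i=1}^lv_i^2\Big(\frac{f(x_i)}{x_i}-f'(x_i)\Big)\geq0,
\]
where $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$. Let $k\to\infty$. By Loewner's theorem, $f$ continues analytically across $J$ to the upper half-plane, with nonnegative imaginary part. This continuation agrees with $F$ near $J$, and hence in the whole first quadrant. Loewner's theorem, now on $(0,\infty)$, gives $F|_{(0,\infty)}\in\FF$.
\end{proof}

\subsection*{Outline}
Section \ref{sec_prelim} collects the classical facts that we use. Sections \ref{sec_kernel} and \ref{sec_necessary} prove Theorems \ref{thm_kernel} and \ref{thm_necessary}, respectively. The latter section also contains the lower bound in Theorem \ref{thm_hilbert} and the application to matrix denoising. Section \ref{sec_hilbert} completes the proof of Theorem \ref{thm_hilbert}.

\section{Preliminaries}\label{sec_prelim}
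\subsection{Operator monotone functions}\label{sec_monotone}
Operator monotone functions are analytic. Loewner's theorem \cite{Do} states that, for a real $C^1$ function $h$ on an open interval, the following are equivalent: $h$ is operator monotone; all matrices $(h[x_i,x_j])$ are positive semidefinite; $h$ continues analytically across the interval to the upper half-plane, with $\im h\geq0$ there.

After a change of variables, Nevanlinna's representation of an operator monotone $h:(0,\infty)\to\R$ reads
\begin{equation}\label{eq_rep_real}
h(x)=h(1)+\int_{[0,1]}\frac{x-1}{1+u(x-1)}\,\beta(du)
\end{equation}
with a finite positive measure $\beta$. Every $f\in\FF$ also has the form
\begin{equation}\label{eq_rep_pos}
f(x)=f(0+)+\int_{[0,\infty)}\frac{x}{1+tx}\,\tau(dt)
\end{equation}
with a unique positive measure $\tau$ (see \cite[Chapters 6 and 12]{SSV}). The number of points in the support of $\tau$ is $\deg f$. For $\im z>0$, the argument of $z/(1+tz)$ lies in $[0,\arg z]$, which proves $0\leq\rho(f)\leq1$.

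We use the Nevanlinna-Pick theorem in the following form (\cite[Section I.2]{Ga}, combined with Montel's theorem). If $f:J\to(0,\infty)$ and all matrices $((f(x_i)+f(x_j))/(x_i+x_j))$ with $x_i\in J$ are positive semidefinite, then $f$ extends to a holomorphic function with nonnegative real part on $\{\re z>0\}$.

\subsection{Laplace transforms on the positive definite cone}
Let $\Omega$ be the cone of real symmetric positive definite $p\times p$ matrices, and let $\overline\Omega$ be its closure. Let $\mathcal L$ be the class of finite functions on $\Omega$ of the form
\[
F(A)=\int_{\overline\Omega}e^{-\tr(AS)}\,\nu(dS)
\]
with a positive measure $\nu$. This measure is determined by $F$. We need the usual continuity theorem.

\begin{lemma}\label{lem_continuity}
If $F_k\in\mathcal L$ converge pointwise to a finite function $F$, then $F\in\mathcal L$, and the representing measures satisfy $e^{-\tr S}\nu_k(dS)\to e^{-\tr S}\nu(dS)$ weakly.
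\end{lemma}
\begin{proof}
For each $A\in\Omega$, the sequence $F_k(A/2)$ is bounded. Hence the measures $e^{-\tr(AS)}\nu_k(dS)$ are bounded and tight. Every vague limit point of $(\nu_k)$ therefore has Laplace transform $F$, and uniqueness gives the claim.
\end{proof}

\subsection{Zonal polynomials}\label{sec_zonal}
For a partition $\kappa$ of size $|\kappa|$ with $\ell(\kappa)$ parts, the zonal polynomial $C_\kappa(G)$ is a symmetric polynomial in the eigenvalues of $G$. It is unchanged when zero eigenvalues are adjoined. Its coefficients are nonnegative \cite{KS}, and for $G\geq0$ it is nonzero if and only if $\operatorname{rank}G\geq\ell(\kappa)$. For positive semidefinite $n\times n$ matrices $B,G$ and $\ell(\kappa)\leq n$, we have \cite[Section 7.2]{Mu}
\begin{equation}\label{eq_zonal}
e^{\tr G}=\sum_\kappa\frac{C_\kappa(G)}{|\kappa|!},\qquad
\int_{O(n)}C_\kappa(BVGV^T)\,dV=\frac{C_\kappa(B)C_\kappa(G)}{C_\kappa(I_n)},
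\end{equation}
where $dV$ is the Haar probability measure.

\subsection{Sub-models}
\begin{lemma}\label{lem_sub}
If $\EE_{n,\lambda}\succeq\EE_{m,\mu}$, in finite or infinite dimensions, then the same relation holds for $(\lambda_j)_{j\in\JJ}$ and $(\mu_j)_{j\in\JJ}$, for every finite index set $\JJ$.
\end{lemma}
\begin{proof}
Consider only those $U$ that fix the coordinates outside $\JJ$. Append independent $\NN(0,\lambda_j)$ coordinates, $j\notin\JJ$, to each observation. Then apply the kernel and keep the coordinates in $\JJ$.
\end{proof}

In finite dimensions, we regard a sample of size $n$ as a $p\times n$ matrix. We write $M=\diag(\mu_1,\dots,\mu_p)$, and $\mathfrak{so}(p)$ for the real antisymmetric matrices.

\section{Construction of Markov kernels in finite dimensions}\label{sec_kernel}
\subsection{A class of Laplace transforms}
Powers of the determinant that belong to $\mathcal L$ are classical (see Scott and Sokal \cite{SS}). Hansen \cite{Ha} showed that traces of nonnegative operator decreasing functions are Laplace transforms along rays in positive semidefinite directions. We need the following statement on the whole cone. Its essential feature is that the power of the determinant does not depend on the functions $h_k$ or on their number.

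\begin{proposition}\label{prop_laplace}
Let $h_1,\dots,h_l:(0,\infty)\to\R$ be operator monotone and let $T_1,\dots,T_l\in\overline\Omega$. Then
\[
A\mapsto\det(A)^{-p}\exp\Big(-\sum_{k=1}^l\tr\big(T_kh_k(A)\big)\Big)
\]
belongs to $\mathcal L$.
\end{proposition}

The proof passes through complex matrices. Let $\mathcal P$ be the class of $[0,\infty]$-valued functions of a Hermitian positive semidefinite $p\times p$ matrix $R$ that can be written as
\[
F(R)=\sum_{k\geq0}\tr(W_kR^{\otimes k}),
\]
with $W_k$ positive semidefinite on $(\C^p)^{\otimes k}$. Tensor products of positive semidefinite operators are positive semidefinite. Therefore $\mathcal P$ is closed under products and contains $R\mapsto e^{\tr(TR)}$ for every $T\geq0$.

Let $\Gamma$ be a $p\times p$ matrix with independent standard complex Gaussian entries, and set
\[
(\mathcal WF)(R)=\E F(R^{1/2}\Gamma\Gamma^*R^{1/2}).
\]

\begin{lemma}\label{lem_onto}
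The map $\mathcal W$ sends $\mathcal P$ onto $\mathcal P$.
\end{lemma}
\begin{proof}
The operator $D_k=\E(\Gamma\Gamma^*)^{\otimes k}$ is positive definite, because $\Gamma$ is almost surely invertible. By unitary invariance, it commutes with $V^{\otimes k}$ for all unitary $V$. This is a polynomial identity in the entries of $V$, and the unitary group is Zariski dense in $\C^{p\times p}$. So it holds for all complex matrices $V$, and
\[
\E(R^{1/2}\Gamma\Gamma^*R^{1/2})^{\otimes k}=D_k^{1/2}R^{\otimes k}D_k^{1/2}.
\]
By monotone convergence, $\mathcal W$ replaces each $W_k$ by $D_k^{1/2}W_kD_k^{1/2}$. This is a bijection of the positive semidefinite cone.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_laplace}]
For $s\geq0$, write $R_s=(A+sI_p)^{-1}$. Let $\mathcal C_s$ be the class of functions
\begin{equation}\label{eq_class_one}
A\mapsto\det(R_s)^pF(R_s),\qquad F\in\mathcal P,
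\end{equation}
on $\Omega$. The matrix $Z=R_s^{1/2}\Gamma$ has density $\pi^{-p^2}\det(R_s)^{-p}e^{-\tr(R_s^{-1}ZZ^*)}$. By Lemma \ref{lem_onto}, $\mathcal C_s$ is therefore also the class of functions
\begin{equation}\label{eq_class_two}
A\mapsto\int_{\C^{p\times p}}e^{-\tr(AZZ^*)}\,e^{-s\tr(ZZ^*)}H(ZZ^*)\,dZ,\qquad H\in\mathcal P.
\end{equation}
The two descriptions give three properties.
\begin{itemize}
\item[(a)] By \eqref{eq_class_one}, $\mathcal C_s$ is closed under multiplication by $e^{\tr(TR_s)}$ for $T\in\overline\Omega$.
\item[(b)] We have $\mathcal C_s\subseteq\mathcal C_{s'}$ for $s\leq s'$. Indeed, the factor $e^{(s'-s)\tr(ZZ^*)}$ can be absorbed into $H$ in \eqref{eq_class_two}.
\item[(c)] Every finite member of $\mathcal C_s$ lies in $\mathcal L$. Indeed, $\tr(AZZ^*)=\tr(AS)$, where $S\in\overline\Omega$ is the entrywise real part of $ZZ^*$.
\end{itemize}
Start from $\det(A)^{-p}\in\mathcal C_0$, apply (b) and (a) alternately, and finish with (c). This gives
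\begin{equation}\label{eq_resolvents}
\det(A)^{-p}\exp\Big(\sum_{j=1}^r\tr(T_j'R_{s_j})\Big)\in\mathcal L
\end{equation}
for all $0\leq s_1\leq\dots\leq s_r$ and $T_1',\dots,T_r'\in\overline\Omega$.

For $u\in(0,1]$, the integrand in \eqref{eq_rep_real} equals $u^{-1}-u^{-2}(x+s)^{-1}$ with $s=u^{-1}-1\geq0$. Thus \eqref{eq_resolvents} proves the claim when the measures representing $h_1,\dots,h_l$ have finite support in $(0,1]$. Every finite measure on $[0,1]$ is a weak limit of such measures, and the integrand is continuous in $u\in[0,1]$. Lemma \ref{lem_continuity} now gives the general case.
\end{proof}

\subsection{Application: principal component analysis}
\begin{proof}[Proof of Theorem \ref{thm_kernel}]
Put $A=\Sigma^{-1}$ and $g(a)=1/f(1/a)$. Then $g$ is operator monotone and $f(\Sigma)^{-1}=g(A)$. The function
\[
h(a)=\frac{n-2p}{2}\log a-\frac m2\log g(a)
\]
is operator monotone as well. Indeed, if $\im z>0$ and $w=1/\bar z$, then
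\[
2\im h(z)=(n-2p)\arg w-m\arg f(w)\geq0.
\]
Let $q_A$ be the density of $\NN(0,f(\Sigma))^{\otimes m}$ on $\R^{p\times m}$. For each $y$, we have
\[
\det(A)^{-n/2}q_A(y)=(2\pi)^{-mp/2}\det(A)^{-p}\exp\Big(-\tr h(A)-\frac12\tr\big(yy^Tg(A)\big)\Big).
\]
By Proposition \ref{prop_laplace}, there is a positive measure $\nu_y$ such that
\begin{equation}\label{eq_nu}
q_A(y)=\det(A)^{n/2}\int e^{-\tr(AS)}\,\nu_y(dS)\qquad\forall A\in\Omega.
\end{equation}
By Lemma \ref{lem_continuity}, $y\mapsto e^{-\tr S}\nu_y(dS)$ is weakly continuous, and hence measurable.

Integrating \eqref{eq_nu} over $y$ shows that $\omega=\int\nu_y\,dy$ has Laplace transform $\det(A)^{-n/2}$. So $\omega$ is the image of $(2\pi)^{-np/2}dx$ under $x\mapsto xx^T/2$, $x\in\R^{p\times n}$. Consequently, if $X\sim\NN(0,\Sigma)^{\otimes n}$, then $S=XX^T/2$ has law $\det(A)^{n/2}e^{-\tr(AS)}\omega(dS)$.

Disintegrating the probability measure $e^{-\tr S}\nu_y(dS)\,dy$ with respect to $S$ gives a Markov kernel $K_0$ with
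\[
\nu_y(dS)\,dy=\omega(dS)\,K_0(S,dy).
\]
By \eqref{eq_nu}, a draw from $K_0(XX^T/2,\cdot)$ has density $q_A$, whatever the value of $A$.
\end{proof}

\section{Necessary conditions}\label{sec_necessary}
\subsection{Large deviations of the output}
We condition on the output of the kernel being very large and ask which inputs can have produced it.

\begin{proposition}\label{prop_ld}
Let $\lambda,\mu\in(0,\infty)^p$ and suppose that $\EE_{n,\lambda}\succeq\EE_{m,\mu}$. Then, for every $T\in\overline\Omega$ of rank at most $m$, there is an $S\in\overline\Omega$ of rank at most $n$ such that
\[
(\lambda_i-\lambda_j)S_{ij}=(\mu_i-\mu_j)T_{ij}\quad\forall i,j,\qquad\tr(\Lambda S)\leq\tr(MT).
\]
\end{proposition}
\begin{proof}
Denote the two models by $(\PP_U)$ and $(\QQ_U)$, with $K\PP_U=\QQ_U$. Put $A=\Lambda^{-1}$, $B=M^{-1}$, $A_U=UAU^T$ and $B_U=UBU^T$. Let $T_0=MTM$, and choose $y\in\R^{p\times m}$ with $yy^T/2=T_0$. If $E_k$ is the unit ball around $\sqrt k\,y$, then
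\[
\QQ_U(E_k)=\exp\big(-k\tr(B_UT_0)+o(k)\big)\quad\text{as }k\to\infty.
\]
Let $\Pi_k$ be the law of $xx^T/(2k)$ under the probability measure $K(x,E_k)\PP_{I_p}(dx)/\QQ_{I_p}(E_k)$. Inserting the likelihood ratio $d\PP_U/d\PP_{I_p}$, we get
\[
\int e^{k\tr((A-A_U)S)}\,\Pi_k(dS)=\frac{\QQ_U(E_k)}{\QQ_{I_p}(E_k)}=e^{k\tr((B-B_U)T_0)+o(k)}.
\]
Since $K(x,E_k)\leq1$, we also have, for $0<\theta<1$,
\[
\int e^{k\theta\tr(AS)}\,\Pi_k(dS)\leq(1-\theta)^{-np/2}e^{k\tr(BT_0)+o(k)}.
\]
By Markov's inequality, for every $U$ and $\epsilon>0$, the two open sets
\[
\{\tr(AS)>\tr(BT_0)+\epsilon\},\qquad\{\tr((A-A_U)S)>\tr((B-B_U)T_0)+\epsilon\}
\]
have $\Pi_k$-probability tending to zero. The first of these shows that $(\Pi_k)$ is tight. Let $S_0$ be a point in the support of a weak limit point. By the portmanteau theorem, $S_0$ lies in none of these sets and has rank at most $n$.

It follows that $\tr(AS_0)\leq\tr(BT_0)$ and that $U\mapsto\tr(A_US_0)-\tr(B_UT_0)$ is minimal at $I_p$. Differentiating along $\exp(t\xi)$ for all $\xi\in\mathfrak{so}(p)$ yields $AS_0-S_0A=BT_0-T_0B$. The matrix $S=AS_0A$ has the required properties.
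\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_necessary} for $L^-$]
Given $v\in\R^p$, apply Proposition \ref{prop_ld} with $T_{ij}=v_iv_j/\sqrt{\lambda_i\lambda_j}$. Then
\[
0\leq\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,S_{ij}=\sum_{i\neq j}L^-_{ij}v_iv_j+\tr(\Lambda S)\leq v^TL^-v.\qedhere
\]
\end{proof}

The rank constraint in Proposition \ref{prop_ld} bounds the sample size from below.

\begin{corollary}\label{cor_rank}
If $f\in\FF$ and $\lambda_1,\dots,\lambda_p$ are distinct, then
\[
N_{\lambda,f(\lambda)}(m)\geq\min\big(m\deg f,\lfloor p/2\rfloor\big).
\]
\end{corollary}
\begin{proof}
Let $q$ be the right-hand side. Choose pairwise disjoint, possibly empty, index sets $\II_1,\JJ_1,\dots,\II_m,\JJ_m$ with $|\II_l|=|\JJ_l|\leq\deg f$ and $\sum_l|\II_l|=q$. Apply Proposition \ref{prop_ld} to $T=\sum_lv_lv_l^T$, where $v_l$ is the indicator vector of $\II_l\cup\JJ_l$. The submatrix of $S$ with rows in $\bigcup_l\II_l$ and columns in $\bigcup_l\JJ_l$ is block diagonal. By \eqref{eq_rep_pos}, its $l$th block has entries
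\[
f[\lambda_i,\lambda_j]=\int\frac{\tau(dt)}{(1+t\lambda_i)(1+t\lambda_j)},\qquad i\in\II_l,\ j\in\JJ_l.
\]
By Andr\'eief's identity, with $k=|\II_l|$, the determinant of this block is
\[
\int_{t_1<\dots<t_k}\det\Big(\frac1{1+t_a\lambda_i}\Big)_{a\leq k,\,i\in\II_l}\det\Big(\frac1{1+t_a\lambda_j}\Big)_{a\leq k,\,j\in\JJ_l}\,\tau^{\otimes k}(dt).
\]
By Cauchy's determinant formula, the integrand is nonzero and of constant sign. The domain has positive measure because $k\leq\deg f$. So every block is invertible, and $S$ has rank at least $q$.
\end{proof}

An infinite positive summable sequence takes infinitely many values. Hence Lemma \ref{lem_sub} and Corollary \ref{cor_rank} prove the lower bound in Theorem \ref{thm_hilbert}.

\begin{remark}
In infinite dimensions, rationality is necessary even if $\mu$ is not assumed to be of the form $f(\lambda)$ with $f\in\FF$. Let the $\lambda_j$ be distinct and let $n=N_{\lambda,\mu}(1)<\infty$. By Lemma \ref{lem_sub} and Proposition \ref{prop_ld} with $T_{ij}\equiv1$, the matrix $(L^-_{ij})_{i>n+1,\,j\leq n+1}$ has rank at most $n$. A null vector $c\neq0$ gives $\sum_jc_j(\mu_i-\mu_j)/(\lambda_i-\lambda_j)=0$ for all $i>n+1$. Thus, for all but finitely many $i$, $\mu_i$ is a fixed rational function of $\lambda_i$ of degree at most $n$.
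\end{remark}

\subsection{Complex rotations}
For $\xi\in\mathfrak{so}(p)$, a real diagonal matrix $B$ and $z\in\C$, write $B(z)=e^{z\xi}Be^{-z\xi}$. This is a complex symmetric matrix, and its real and imaginary parts are understood entrywise. The next lemma selects a direction $\xi$ that detects $L^+$.

\begin{lemma}\label{lem_direction}
Let $\lambda_1,\dots,\lambda_p>0$ be distinct. There is a $\xi\in\mathfrak{so}(p)$ such that, for every real $B=\diag(b_1,\dots,b_p)$, we have $\re B(\iu)\geq0$ if and only if the matrix $((b_i+b_j)/(\lambda_i+\lambda_j))$ is positive semidefinite.
\end{lemma}
\begin{proof}
The Cauchy matrix $C=(1/(\lambda_i+\lambda_j))$ is positive definite and satisfies $\Lambda C+C\Lambda=\mathbf1\mathbf1^T$. With $e=C^{-1}\mathbf1$, this gives $C^{-1}\Lambda+\Lambda C^{-1}=ee^T$. In other words, $C^{-1}=ECE$ with $E=\diag(e)$. In particular, $E$ is invertible and $CEC=E^{-1}$.

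Choose a complex diagonal matrix $D$ with $D^2=E$, and let $H=DCD^*$. Then $H$ is Hermitian positive definite, and $H\overline H=DCECD=I_p$. So the Hermitian matrix $\log H$ is purely imaginary, that is, $H=e^{2\iu\xi}$ with $\xi\in\mathfrak{so}(p)$. The claim follows from
\begin{align*}
2\re B(\iu)&=H^{1/2}BH^{-1/2}+H^{-1/2}BH^{1/2}\\
&=H^{-1/2}D(CB+BC)D^*H^{-1/2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[End of proof of Theorem \ref{thm_necessary}]
Let $K$ realize $\EE_{n,\lambda}\succeq\EE_{1,\mu}$. Take $\xi$ from Lemma \ref{lem_direction}, and let $A=\Lambda^{-1}$. For $B=A$, the matrix in the lemma is $(1/(\lambda_i\lambda_j))\geq0$, so $\re A(\iu)\geq0$. For real $s$, the matrices $\re A(s\pm\iu)$ are orthogonally conjugate to $\re A(\iu)$. Hence, for $v\in\R^p\setminus\{0\}$, the harmonic function $z\mapsto\re v^TA(z)v$ is bounded on the strip $|\im z|\leq1$, nonnegative on its boundary, and positive at $0$. By the minimum principle, $\re A(z)$ is positive definite for $|\im z|<1$.

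On this open strip, the complex densities
\[
p_z(x)=\det(2\pi\Lambda)^{-n/2}\exp\big(-\tr(x^TA(z)x)/2\big),\qquad x\in\R^{p\times n},
\]
are holomorphic in $z$ and locally dominated by an integrable function. For $\eta\in\R^p$, let $k_\eta(x)=\int e^{\iu\eta^Ty}K(x,dy)$, so that $|k_\eta|\leq1$. The identity
\[
\int k_\eta(x)p_z(x)\,dx=\exp\big(-\eta^TM(z)\eta/2\big)
\]
holds for real $z$ by assumption, and hence on the open strip. Its left-hand side is bounded in $\eta$, which forces $\re M(z)\geq0$. Letting $z\to\iu$ and applying Lemma \ref{lem_direction} with $B=M$, we obtain $L^+\geq0$.
\end{proof}

\subsection{Application: matrix denoising}\label{sec_denoising}
For $\lambda\in\R^p$ and $\sigma>0$, let $\mathcal D_{\sigma,\lambda}$ be the model in which one observes $U\Lambda U^T+\sigma W$, $U\in SO(p)$. Here $W$ is a GOE matrix, with density proportional to $\exp(-\tr(W^2)/4)$. The analytic continuation is now entire, which leads to a complete criterion for each pair of models.

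\begin{proposition}
We have $\mathcal D_{\sigma,\lambda}\succeq\mathcal D_{\sigma',\mu}$ if and only if $\mu=a\lambda+b\mathbf1$ for some $a,b\in\R$ with $|a|\leq\sigma'/\sigma$.
\end{proposition}
\begin{proof}
For sufficiency, map the observation $X$ to $aX+bI_p+(\sigma'^2-a^2\sigma^2)^{1/2}W'$, where $W'$ is an independent GOE matrix.

For necessity, fix $\xi\in\mathfrak{so}(p)$. Inserting the mean $\Lambda(z)$ into the Gaussian density defines a complex measure $\PP_z$, entire in $z$, with total variation norm $\exp(\|\im\Lambda(z)\|_{\operatorname{HS}}^2/(4\sigma^2))$. Define $\QQ_z$ in the same way from $M(z)$ and $\sigma'$. The identity $K\PP_z=\QQ_z$ extends from $\R$ to $\C$. Markov kernels contract the total variation norm, so
\begin{equation}\label{eq_imaginary}
\|\im M(z)\|_{\operatorname{HS}}\leq(\sigma'/\sigma)\|\im\Lambda(z)\|_{\operatorname{HS}}\qquad\forall z\in\C.
\end{equation}
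Let $c\in\R^p$ satisfy $\sum_jc_j=0$ and $\sum_j|c_j|=1$, and choose $v\in\C^p$ with $v_j^2=c_j$. Then $v$ and $\bar v$ are orthonormal, and $\iu\xi=vv^*-\bar vv^T$ defines a $\xi\in\mathfrak{so}(p)$. As $s\to\infty$, we have $e^{\iu s\xi}=e^svv^*+O(1)$ and $e^{-\iu s\xi}=e^s\bar vv^T+O(1)$. Therefore
\[
e^{-2s}\Lambda(\iu s)\to\langle c,\lambda\rangle vv^T,\qquad e^{-2s}M(\iu s)\to\langle c,\mu\rangle vv^T.
\]
The matrix $vv^T$ is symmetric, nonzero and nilpotent, so it is not real. Thus \eqref{eq_imaginary} gives $|\langle c,\mu\rangle|\leq(\sigma'/\sigma)|\langle c,\lambda\rangle|$ for all $c\perp\mathbf1$, which is equivalent to the stated condition.
\end{proof}

\section{Construction of Markov kernels in infinite dimensions}\label{sec_hilbert}
It remains to prove the upper bound in Theorem \ref{thm_hilbert} when $r=\deg f$ is finite. Summability of $f(\lambda)$ forces $f(0+)=0$. By \eqref{eq_rep_pos},
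\[
f(x)=\sum_{l=1}^r\frac{c_lx}{1+t_lx},\qquad c_l>0,\ t_l\geq0.
\]
Covariances add under sums of independent Gaussian vectors, so we may use a separate part of the sample for each term. It therefore suffices to show that the rate is at most one for $f(x)=x/(1+tx)$ with $t>0$.

Write $\Sigma=U\Lambda U^T$, $P_U=\NN(0,\Sigma)$ and $Q_U=\NN(0,\Sigma(I+t\Sigma)^{-1})$. Then
\begin{equation}\label{eq_tilt}
\frac{dQ_U}{dP_U}(x)=\prod_{j\geq1}(1+t\lambda_j)^{1/2}\cdot e^{-t\|x\|^2/2}.
\end{equation}
Ordinary rejection sampling would lose a fixed fraction of the observations, and could reject all of them. We remove the first defect by rotating the sample before discarding, and the second by a selection argument.

\subsection{Rejection sampling after a rotation}
For $x=(x_1,\dots,x_n)\in(\ell^2)^n$ and $1\leq d<n$, put
\[
G(x)=\frac t2\big(\langle x_a,x_b\rangle\big)_{a,b\leq n},\qquad
w(x)=e^{-\tr G(x)}\sum_{\ell(\kappa)\leq d}\frac{C_\kappa(G(x))}{|\kappa|!}.
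\]
By \eqref{eq_zonal}, we have $0<w\leq1$. The law of $w$ under $P_U^{\otimes n}$ does not depend on $U$. Let $\tilde P_U=(w/\E w)\,P_U^{\otimes n}$.

\begin{lemma}\label{lem_rotation}
We have $(\tilde P_U)\succeq(Q_U^{\otimes(n-d)})$.
\end{lemma}
\begin{proof}
Let $G'(x)$ be the lower right $d\times d$ block of $G(x)$, and set
\[
H(x)=\sum_{\ell(\kappa)\leq d}\frac{C_\kappa(I_n)}{C_\kappa(I_d)}\frac{C_\kappa(G'(x))}{|\kappa|!}.
\]
Let $V\in O(n)$ act by $(Vx)_a=\sum_bV_{ab}x_b$. Applying \eqref{eq_zonal} with $B$ the projection onto the last $d$ coordinates gives $\int H(Vx)\,dV=e^{\tr G(x)}w(x)$.

Given $X\sim\tilde P_U$, draw $V$ with Haar density $H(VX)e^{-\tr G(X)}/w(X)$. By \eqref{eq_tilt}, the law of $(X,V)$ is proportional to $H(Vx)\,Q_U^{\otimes n}(dx)\,dV$. Since $Q_U^{\otimes n}$ is invariant under $O(n)$, the law of $VX$ is proportional to $H\cdot Q_U^{\otimes n}$. The function $H$ depends only on the last $d$ vectors. So the first $n-d$ vectors of $VX$ have law $Q_U^{\otimes(n-d)}$.
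\end{proof}

\begin{lemma}\label{lem_weights}
Fix $\epsilon\in(0,1/4)$ and let $d=2\lceil\epsilon n\rceil$. Then $\E w^s\to1$ as $n\to\infty$, for every $s\in\R$.
\end{lemma}
\begin{proof}
Let $g_1\geq\dots\geq g_n$ be the eigenvalues of $G$. If $\ell(\kappa)>d$, then $C_\kappa$ vanishes on matrices of rank at most $d$, so it contains no monomial in $d$ or fewer of the $g_a$. Each such monomial therefore has the same coefficient in $e^{\tr G}w$ as in $e^{\tr G}$, and all other coefficients are nonnegative. Hence $w$ is at least the probability that, among independent Poisson variables with means $g_1,\dots,g_n$, at most $d$ are nonzero. With $\zeta=\sum_{a>d/2}g_a$, it follows that
\[
w\geq\sum_{k\leq d/2}e^{-\zeta}\frac{\zeta^k}{k!}\geq\max\big(e^{-\zeta},1-2\zeta/d\big).
\]
Under $P_U^{\otimes n}$, we have $G=(t/2)\sum_j\lambda_jz_jz_j^T$ with independent standard Gaussian vectors $z_j\in\R^n$. The sum of the first $d/2$ terms has rank at most $d/2$. Ky Fan's minimum principle thus gives $\zeta\leq(t/2)\sum_{j>d/2}\lambda_j\|z_j\|^2$. For fixed $s>0$ and large $n$, summability of $\lambda$ yields
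\[
\E e^{s\zeta}\leq\prod_{j>d/2}(1-st\lambda_j)^{-n/2}=e^{o(n)}.
\]
So $\zeta/d\to0$ and $w\to1$ in probability. Splitting according to whether $\zeta\leq d/4$, we also get
\[
\E w^{-s}\leq2^s+e^{-d/4}\,\E e^{(s+1)\zeta}=2^s+o(1).
\]
This holds for every $s>0$, and $w\leq1$. The claim follows by uniform integrability.
\end{proof}

\subsection{Exact selection}
It remains to produce the slightly tilted law $\tilde P_U$ exactly. The next lemma does this by deleting one of $k+1$ blocks. Its separation step follows the feasibility arguments of Strassen \cite{St} and Border \cite{Bo}.

\begin{lemma}\label{lem_selection}
Let $(\PP_\theta)$ be a model, and let $\phi>0$ be a statistic with mean one whose law $\pi$ does not depend on $\theta$. Let $\Phi(v)=v_1\cdots v_k$ under $\pi^{\otimes k}$. If $\Phi\leq1+1/(2k)$ almost surely and $\E\Phi^{-2k}\leq2$, then
\[
\big(\PP_\theta^{\otimes(k+1)}\big)\succeq\big((\phi\,\PP_\theta)^{\otimes k}\big).
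\]
\end{lemma}
\begin{proof}
We first show that every Borel set $F$, with $u=\pi^{\otimes k}(F)$, satisfies
\begin{equation}\label{eq_sets}
\E[\Phi\mathbf1_F]\geq u^{1+1/k}.
\end{equation}
H\"older's inequality gives $u^{2k+1}\leq(\E[\Phi\mathbf1_F])^{2k}\,\E\Phi^{-2k}$. Hence $\E[\Phi\mathbf1_F]\geq u(u/2)^{1/(2k)}$, which proves \eqref{eq_sets} for $u\leq1/2$. For $u\geq1/2$, we bound $\Phi$ on the complement of $F$ and get
\[
\E[\Phi\mathbf1_F]\geq u-\frac{1-u}{2k}\geq u\Big(1-\frac{1-u}k\Big)\geq u^{1+1/k}.
\]

For $v=(v_0,\dots,v_k)$, let $v_{-i}$ be $v$ with the entry $v_i$ removed. It suffices to find measurable functions $q_0,\dots,q_k\geq0$ with sum one such that, for each $i$,
\begin{equation}\label{eq_marginals}
\int q_i(v)\,\pi(dv_i)=\frac{\Phi(v_{-i})}{k+1}\qquad\pi^{\otimes k}\text{-a.e.}
\end{equation}
Indeed, given $X_0,\dots,X_k$, we delete $X_i$ with probability $q_i(\phi(X_0),\dots,\phi(X_k))$. The remaining observations then have law $(\phi\,\PP_\theta)^{\otimes k}$.

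As $(q_i)$ varies, the left-hand sides of \eqref{eq_marginals} form a convex, weakly compact subset of $L^2(\pi^{\otimes k})^{k+1}$. By the separation theorem, \eqref{eq_marginals} has a solution provided that
\[
\int\max_ih_i(v_{-i})\,\pi^{\otimes(k+1)}(dv)\geq\frac1{k+1}\sum_{i=0}^k\E[\Phi h_i]
\]
for all $h_0,\dots,h_k\in L^2(\pi^{\otimes k})$. By approximation and addition of a common constant, we may take the $h_i$ bounded and nonnegative. Integrating over the level sets $F_i=\{h_i\leq s\}$ reduces this inequality to
\[
\pi^{\otimes(k+1)}\big(v_{-i}\in F_i\text{ for all }i\big)\leq\frac1{k+1}\sum_{i=0}^k\E[\Phi\mathbf1_{F_i}].
\]
Let $u_i=\pi^{\otimes k}(F_i)$. By the Loomis-Whitney inequality for product measures \cite{Fi}, the left-hand side is at most $\prod_iu_i^{1/k}$. By the inequality of arithmetic and geometric means, this is at most $(k+1)^{-1}\sum_iu_i^{1+1/k}$. Now \eqref{eq_sets} completes the proof.
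\end{proof}

\begin{proof}[End of proof of Theorem \ref{thm_hilbert}]
Let $f(x)=x/(1+tx)$ and $N=N_{\lambda,f(\lambda)}$. Fix $k\geq1$ and $\epsilon\in(0,1/4)$, and let $d=2\lceil\epsilon n\rceil$. We apply Lemma \ref{lem_selection} to the model $(P_U^{\otimes n})$ with $\phi=w/\E w$. Its hypotheses hold for large $n$, since Lemma \ref{lem_weights} gives
\[
\Phi\leq(\E w)^{-k}\to1,\qquad\E\Phi^{-2k}=\big((\E w)^{2k}\,\E w^{-2k}\big)^k\to1.
\]
Applying Lemma \ref{lem_rotation} to each of the $k$ resulting blocks, we obtain $N(k(n-d))\leq(k+1)n$. The function $N$ is nondecreasing and subadditive. Hence it is finite, and
\[
\limsup_{m\to\infty}\frac{N(m)}m\leq\frac{(k+1)n}{k(n-d)}.
\]
Letting $n\to\infty$, and then $k\to\infty$ and $\epsilon\to0$, shows that the left-hand side is at most one.
\end{proof}

\appendix
\section{Additional proofs}\label{sec_appendix}
\begin{proof}[Proof of Corollary \ref{cor_powers}]
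The upper bound follows from Theorem \ref{thm_kernel}, and the lower bound $\lfloor p/2\rfloor$ from Corollary \ref{cor_rank}. For the bound $\gamma m$, Lemma \ref{lem_sub} allows us to take $p=2$ and $\lambda=(e^s,e^{-s})$. The Hellinger affinity between $\NN(0,\Lambda)$ and its rotation by a right angle is $1/\cosh s$. Markov kernels do not decrease affinities, so $\EE_{n,\lambda}\succeq\EE_{m,\lambda^\gamma}$ implies $n\log\cosh s\geq m\log\cosh(\gamma s)$. Now let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_affine}]
If $f$ is not affine, there are $x_1,x_2,x_3\in J$ and $c_1,c_2,c_3\in\R$ with
\[
\sum_ic_i=\sum_ic_ix_i=0,\qquad\sum_ic_if(x_i)=\sum_if(x_i).
\]
By Lemma \ref{lem_sub}, it suffices to treat $p=3k$. Let $\lambda$ contain each $x_i$ with multiplicity $k$, and let $D$ be the diagonal matrix with the corresponding entries $c_i$. If the first claim fails, then $\EE_{n,\lambda}\succeq\EE_{1,f(\lambda)}$ along a sequence with $p\to\infty$ and $n/p\to0$. Replacing $K(x,E)$ by $\int_{SO(p)}K(Vx,VE)\,dV$, we may assume that the kernel is equivariant.

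Let $X$ and $Y$ be the input and the output at $U=I_p$. Given $X$, the law of $Y$ is invariant under the rotations that fix the columns of $X$. We can therefore write $Y=Y'+R\theta$, where $Y'$ lies in the column span of $X$ and $R\geq0$. Given $(X,Y',R)$, the vector $\theta$ is uniform on the unit sphere of the orthogonal complement of this span.

The matrix $X$ consists of three $k\times n$ blocks $\sqrt{x_i}Z_i$ with standard Gaussian $Z_i$. Since $n/k\to0$, we have $Z_i^TZ_i/k-I_n\to0$ in operator norm, in probability \cite[Theorem 4.6.1]{Ve}. As $\sum_ic_ix_i=0$, this gives $Y'^TDY'=o_{\PP}(1)\|Y'\|^2$. As $\tr D=0$, the variable $\theta^TD\theta$ has conditional mean $O(n/p)$ and conditional variance $O(1/p)$. Finally, $\theta^TDY'$ has conditional second moment $O(\|Y'\|^2/p)$. Altogether, $Y^TDY=o_{\PP}(1)\|Y\|^2$. On the other hand, $Y\sim\NN(0,f(\Lambda))$, so $Y^TDY/\|Y\|^2\to1$ by the law of large numbers. This contradiction proves the first claim.

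If the comparison holds at all equal sample sizes, then $f(x)=ax+b$ by the first claim, and $a,b\geq0$ by Theorem \ref{thm_loewner}. Conversely, such an $f$ is realized by $X\mapsto\sqrt a\,X+\sqrt b\,Z$ with an independent standard Gaussian matrix $Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_example}]
For $n=1$ and the pairs $(1,2)$, $(1,3)$, $(2,3)$, the quantities \eqref{eq_fisher} equal $1/2$, $9/4$, $1/2$ for $\lambda$. For $\mu$ with $\delta=0$ they equal $1/2$, $1/2$, $0$, and the first is strictly decreasing in $\delta$ near zero. This proves the first claim. At $\delta=0$, we have
\[
L^-=\begin{pmatrix}1&1&2/3\\1&1&0\\2/3&0&2\end{pmatrix},\qquad\det L^-=-\frac49.
\]
The determinant stays negative for small $\delta$, and Theorem \ref{thm_necessary} gives the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} K.~M.~R. Audenaert. A characterisation of anti-L\"owner functions. {\em Proc. Amer. Math. Soc.}, 139, 2011.

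\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

\bibitem{Bl} D.~Blackwell. Equivalent comparisons of experiments. {\em Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{Bo} K.~C. Border. Implementation of reduced form auctions: a geometric approach. {\em Econometrica}, 59:1175--1187, 1991.

\bibitem{BH} G.~Bresler and A.~Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802.

\bibitem{Do} W.~F. Donoghue. {\em Monotone matrix functions and analytic continuation}. Springer, 1974.

\bibitem{Fi} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. {\em Ann. Probab.}, 20:1893--1901, 1992.

\bibitem{Ga} J.~B. Garnett. {\em Bounded analytic functions}. Academic Press, 1981.

\bibitem{Ha} F.~Hansen. Trace functions as Laplace transforms. {\em J. Math. Phys.}, 47, 2006. arXiv:math/0507018.

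\bibitem{HT} O.~H. Hansen and E.~N. Torgersen. Comparison of linear normal experiments. {\em Ann. Statist.}, 2:367--373, 1974.

\bibitem{KO} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. {\em ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.

\bibitem{KS} F.~Knop and S.~Sahi. A recursion and a combinatorial formula for Jack polynomials. {\em Invent. Math.}, 128:9--22, 1997.

\bibitem{Kw} M.~K. Kwong. Some results on matrix monotone functions. {\em Linear Algebra Appl.}, 118:129--153, 1989.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. {\em Econometrica}, 89:475--506, 2021.

\bibitem{Mu} R.~J. Muirhead. {\em Aspects of multivariate statistical theory}. Wiley, 1982.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. {\em Bernstein functions}. De Gruyter, second edition, 2012.

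\bibitem{SS} A.~D. Scott and A.~D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. {\em Acta Math.}, 213:323--392, 2014.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. {\em Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{To} E.~Torgersen. {\em Comparison of statistical experiments}. Cambridge University Press, 1991.

\bibitem{Ve} R.~Vershynin. {\em High-dimensional probability}. Cambridge University Press, 2018.

\bibitem{W20} M.~Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

\bibitem{W21} M.~Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

\end{thebibliography}

\end{document}
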